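# REAL ROOTS OF RANDOM POLYNOMIALS: SHARP LIMITS ON THEIR SUPPRESSION AND CREATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldous and Fyodorov found that a constant mean of the coefficients gradually suppresses the real roots of a Kac polynomial of degree $n-1$. The effect is governed by the squared norm $\alpha$ of the mean vector. We ask how much an arbitrary shift of that norm can achieve. For standard Gaussian coefficients, no deterministic shift reduces the expected number $E_n$ of real roots below $E_ne^{-\alpha/(2E_n)}$, and an explicit shift attains this asymptotically when $\alpha=O(\log n)$. A shift chosen after seeing the coefficients is much stronger. For every centred i.i.d. law of unit variance, and $(\log n)^{-2}\ll\alpha\ll\log n$, the largest number of real roots that it can remove is asymptotic in probability to $\frac4\pi(3\alpha\log^2n)^{1/3}$. If the law is also sub-Gaussian, the largest number that it can create has the same asymptotics in this range, and is asymptotic to $\alpha$ for $\log n\ll\alpha\le n$.

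## 1 Introduction

The real roots of the random polynomial
$$f_n(t)=c_0+c_1t+\dots+c_{n-1}t^{n-1}$$
are few, and most of them lie close to $\pm1$. For independent standard Gaussian coefficients, their mean density and expected number are [1, 2]
$$p_n(t)=\frac1\pi\sqrt{\frac1{(1-t^2)^2}-\frac{n^2t^{2n-2}}{(1-t^{2n})^2}},\qquad E_n=\int_{\mathbb R}p_n=\frac2\pi\log n+O(1).\tag{1.1}$$
Ibragimov and Maslova [3] proved that the leading term is universal, and that a fixed nonzero mean halves it. For universality of local statistics, see [4, 5].

Adding a deterministic polynomial $h$ in the Gaussian case changes the density, by the Kac–Rice formula, to
$$p_n(t)\,e^{-m(t)^2/2}\,\psi\Big(\frac{m'(t)}{\pi p_n(t)}\Big),\qquad m=\frac h{\sqrt{A_n}},\qquad A_n(t)=\sum_{r<n}t^{2r}.\tag{1.2}$$
Here $\psi(y)=\mathbf E|c_0+y|/\mathbf E|c_0|$. Since $\psi$ is even and $\psi''(y)=e^{-y^2/2}$, we have $1\le\psi(y)\le1+y^2/2$.

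Aldous and Fyodorov [6] studied the shift $h=\mu_n\sum_{r<n}t^r$. They found that the loss of roots is gradual in the parameter $\alpha=n\mu_n^2$, and argued that it is universal under finite variance. They also proposed studying how the number of real roots responds to small changes of the coefficient vector. Do [7], and Do, Nguyen and O'Rourke [8], have since treated general means in regions where the mean dominates the noise or is dominated by it.

The parameter $\alpha$ is the squared Euclidean norm of the shift. This suggests an extremal question: how far can the suppression be increased at a given $\alpha$? For Gaussian coefficients and $\alpha\le n$, a constant mean removes at most $\frac1\pi\log(1+\alpha)+O(1)$ roots on average (Section 3). We show that for $\alpha=o(\log n)$ the best deterministic shift removes asymptotically $\alpha/2$. We then find the sharp answer for shifts that may depend on the coefficients, when $(\log n)^{-2}\ll\alpha\ll\log n$. That answer is universal under the finite-variance hypothesis of [6].

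## 2 Optimal Shifts and Universality

Shifts are real polynomials of degree less than $n$, and $\|h\|$ is the Euclidean norm of the coefficient vector. Let $N(g)$ count the real roots of $g$ with multiplicity, with $N(0)=0$. The letters $C,\kappa$ denote positive constants that may change from line to line.

**Proposition 2.1.** *Let the $c_r$ be independent standard Gaussians. For every $n\ge2$ and every deterministic $h$ with $\|h\|^2\le\alpha$,*
$$\mathbf EN(f_n+h)\ge E_ne^{-\alpha/(2E_n)}.\tag{2.1}$$
*There are absolute constants $C,n_0$ such that, for all $n\ge n_0$ and $\alpha\ge0$, some deterministic $h$ with $\|h\|^2=\alpha$ satisfies*
$$\mathbf EN(f_n+h)\le E_ne^{-\alpha/(2E_n)}+C\alpha\,\frac{\log\log n}{\log n}.\tag{2.2}$$

When $h$ may depend on $f_n$, the numbers of roots that can be removed and created are
$$R_n(\alpha)=N(f_n)-\min_{\|h\|^2\le\alpha}N(f_n+h),\qquad S_n(\alpha)=\max_{\|h\|^2\le\alpha}N(f_n+h)-N(f_n).$$

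**Proposition 2.2.** *Let the $c_r$ be i.i.d. with a fixed law of mean zero and variance one. If $\alpha=\alpha_n$ satisfies $\alpha\log^2n\to\infty$ and $\alpha/\log n\to0$, then*
$$\frac{R_n(\alpha)}{(3\alpha\log^2n)^{1/3}}\longrightarrow\frac4\pi\qquad\text{in probability.}\tag{2.3}$$

**Proposition 2.3.** *Suppose that the law in Proposition 2.2 is also sub-Gaussian.*

*(i) In the same range of $\alpha$, (2.3) holds with $S_n$ in place of $R_n$.*

*(ii) If $\alpha/\log n\to\infty$ and $\alpha\le n$, then $S_n(\alpha)/\alpha\to1$ in probability.*

### Deterministic shifts

*Proof of Proposition 2.1.* Put $|t|=e^{-y}$. The inequality $n|\sinh y|\ge|\tanh ny|$ gives $n\sinh y/\sinh ny\ge1/\cosh ny$. Hence
$$\frac{p_n(t)}{A_n(t)}=\frac{\sqrt{1-(n\sinh y/\sinh ny)^2}}{\pi|1-t^{2n}|}\le\frac{|\tanh ny|}{\pi|1-t^{2n}|}=\frac1{\pi(1+t^{2n})}.$$
The residue theorem and the discrete Parseval identity now yield
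$$\int_{\mathbb R}m^2p_n\le\frac1\pi\int_{\mathbb R}\frac{h(t)^2\,dt}{1+t^{2n}}\le\frac1n\sum_{z^{2n}=-1,\ \operatorname{Im}z>0}|h(z)|^2=\|h\|^2.\tag{2.4}$$
Use $\psi\ge1$ in (1.2), and apply Jensen's inequality to the probability density $p_n/E_n$. This proves (2.1).

For (2.2), take
$$q(t)=\sum_{r<n/8}\binom{2r}r\frac{t^{2r}}{4^r},\qquad g(t)=q(t)+t^{n-1}q(1/t),\qquad h=\theta g,\qquad\theta=\frac{\sqrt\alpha}{\|g\|}.\tag{2.5}$$
Stirling's formula gives $\|g\|^2=E_n+O(1)$. Since $g$ is self-reciprocal, it suffices to consider $|t|\le1$. With $\delta=1-|t|+1/n$ we have
$$A_n\asymp p_n\asymp\delta^{-1},\qquad|A_n'|\le C\delta^{-2},\qquad|g|\le C\delta^{-1/2},\qquad|g'|\le C\delta^{-3/2}.$$
Thus $|m|+|m'|/p_n\le C\theta$.

For $|t|\le1-(\log n)^2/n$, the differences $g-(1-t^2)^{-1/2}$ and $A_n-(1-t^2)^{-1}$ are $O(n^{-10})$, as are their derivatives. There $m=\theta+O(\theta/n)$ and $m'/p_n=O(\theta/n)$. The rest of $[-1,1]$ has $p_n$-measure $O(\log\log n)$. So (1.2) gives
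$$\mathbf EN(f_n+h)\le E_ne^{-\theta^2/2}+C\theta^2\log\log n.$$
Since $\theta^2=\alpha/E_n+O(\alpha/E_n^2)$, (2.2) follows. ∎

### Scaling variables

We turn to Propositions 2.2 and 2.3(i). The mechanism is that an optimal shift pushes the extrema closest to the axis across it. After normalisation, an extremum at height $w$ costs $w^2$ and changes the count by two. We must count these extrema and exclude every cheaper way of changing the count. Constants may now depend on the law of $c_0$.

Set
$$U=\lfloor\tfrac12\log n\rfloor,\qquad\rho=\sqrt2\,\pi^{-3/2},\qquad\eta=\Big(\frac{3\alpha}{4\rho U}\Big)^{1/3},\qquad\nu=4\rho U\eta.$$
Then $\eta\to0$, $\nu\to\infty$, and
$$\alpha=\tfrac13\nu\eta^2,\qquad2\nu\sim\tfrac4\pi(3\alpha\log^2n)^{1/3}.$$
In particular $\eta\ge1/U$ for large $n$. All $o_P$ and $O_P$ bounds below are uniform over the shifts under consideration.

Let $f$ be one of the four polynomials $f_n(\pm t)$, $t^{n-1}f_n(\pm1/t)$, and put
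$$X(u)=f(\tanh u)/\cosh u.$$
The range $0\le u\le U$ parametrises an *arm* of the real line, by $\pm\tanh u$ or $\pm\coth u$. Outside the four arms there remain two *caps* of width $O(1/n)$ around $\pm1$.

Divide each arm into *cells* $I_j=[j,j+1]$, $0\le j<U$. The cells with $\sqrt U<j<U-\sqrt U-1$ form the *core*. We omit the arm from the notation, and sums over $j$ run over all four arms. We also use the neighbourhoods
$$I_j^*=[j-1,j+2],\qquad D_j=\{j-2\le\operatorname{Re}u\le j+3,\ |\operatorname{Im}u|\le\tfrac12\}.$$

Write $X(u)=\sum c_r\gamma_r(u)$, and let $H(u)=\sum h_r\gamma_r(u)$ be the corresponding function for a shift $h$. Up to signs and reversal of order, $\gamma_r(u)=\tanh^ru/\cosh u$. In the strip $|\operatorname{Im}u|\le0.6$ we have $1-|\tanh u|^2\asymp|\cosh u|^{-2}$. For $u,v$ in this strip and on one arm,
$$\langle\gamma(u),\gamma(v)\rangle=\frac{1-(\tanh u\tanh\bar v)^n}{\cosh(u-\bar v)}=O(e^{-|\operatorname{Re}(u-v)|}).\tag{2.6}$$
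If $v\in D_{j'}$ for a core cell $j'$, and $u\in D_j$ on a different arm, then
$$\|\gamma(v)\|_1\le C\sqrt n\,e^{-\sqrt U},\qquad|\langle\gamma(u),\gamma(v)\rangle|\le Ce^{-\sqrt U}.\tag{2.7}$$
The first bound is a geometric sum. If the arms differ by $t\mapsto-t$, the inner product has modulus at most $2/|\cosh(u+\bar v)|$. Otherwise the orders of the entries are opposite, and we split the sum in the middle. The smaller half of the entries of $\gamma(v)$ has norm at most $C\exp(-\kappa e^{2\sqrt U})$. The other half is paired with entries of $\gamma(u)$ of size $O(n^{-1/2})$, so the first bound applies.

Define
$$\|F\|_j=\sup_{D_j}\big(|F|+|F'|+|F''|+|F'''|\big),\qquad M_j=2+\|X\|_j,\qquad b_j=\|H\|_j.$$
By Cauchy's estimates, $\|F\|_j^2$ is at most a constant times the area integral of $|F|^2$ over a slightly larger rectangle. Hence (2.6), with Schur's test for the second bound, gives
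$$\mathbf EM_j^2\le C,\qquad\sum_jb_j^2\le C\|h\|^2.\tag{2.8}$$

### Local estimates under finite variance

**Lemma 2.4.** *Fix $d$ and $\ell$. Let $u_1,\dots,u_d\in[j-\ell,j+\ell]$, with repetitions allowed, and let $V=(X[u_1],\dots,X[u_1,\dots,u_d])$ be the vector of divided differences. For every box $Q\subset\mathbb R^d$ with all sides at least $e^{-j}$,*
$$\mathbf E[M_j^2;\,V\in Q]\le C_{d,\ell}|Q|.$$

*Proof.* For bounded $j$ this follows from (2.8). For large $j$, split $X$ into the independent parts formed by the even and the odd coefficients. Each part contributes to $V$ a sum $V'=\sum c_ra_r$ with $|a_r|\le Ce^{-j}$.

The covariance of $V'$ is uniformly nondegenerate. Indeed, from any sequence with $j\to\infty$ extract a subsequence on which the $u_i-j$ converge and $2ne^{-2j}\to\tau\in[2,\infty]$. The covariance of either part of $X(j+\cdot)$ converges, with derivatives, to
$$e^{-u-v}\int_0^\tau\exp\big(-y(e^{-2u}+e^{-2v})\big)\,dy.$$
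A nontrivial combination of the divided differences sends $e^{-u}\exp(-ye^{-2u})$ to a nonzero exponential polynomial in $y$. Its limiting variance is therefore positive.

Since $|\mathbf Ee^{isc_0}|\le e^{-s^2/4}$ for small $s$, we obtain
$$|\mathbf Ee^{i\xi\cdot V'}|\le e^{-\kappa|\xi|^2}\qquad(|\xi|\le\kappa e^j).\tag{2.9}$$
Esseen's inequality [9] states that
$$\sup_x\mathbf P(|V'-x|\le r)\le C_dr^d\int_{|\xi|\le1/r}|\mathbf Ee^{i\xi\cdot V'}|\,d\xi.$$
Covering $Q$ by balls of radius $e^{-j}/\kappa$ gives $\sup_x\mathbf P(V'\in x+Q)\le C|Q|$. Finally, $M_j^2$ is at most a constant times one plus the squared $\|\cdot\|_j$-norms of the two parts. For each squared norm, condition on that part and apply the last bound to the other. ∎

We also need a local limit theorem. Put
$$W(u)=\big(X(u)/\eta,\ X'(u)/\eta,\ X''(u)\big),\qquad\varpi(z)=\frac1{2\pi}\,\frac{e^{-z^2/8}}{\sqrt{8\pi}},$$
and note that $\int|z|\varpi(z)\,dz=\rho$.

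**Lemma 2.5.** *Let $G$ be continuous and compactly supported on $\mathbb R^3$, and put $\bar G=\int G(x,y,z)\varpi(z)\,dx\,dy\,dz$. Uniformly for core points,*
$$\mathbf EG(W(u))=\eta^2(\bar G+o(1)),\qquad\mathbf E\,G(W(u))G(W(v))=\eta^4(\bar G^2+o(1)).$$
*In the second formula, $u,v$ lie on different arms or $|u-v|\to\infty$.*

*Proof.* Let $V$ consist of $(X,X',X'')$ at the one or two points. By (2.6), (2.7) and the expansion $1/\cosh u=1-u^2/2+5u^4/24-\cdots$, its covariance tends to one or two diagonal blocks
$$\begin{pmatrix}1&0&-1\\0&1&0\\-1&0&5\end{pmatrix}.$$
The Gaussian density of one block at $(0,0,z)$ is $\varpi(z)$.

The weights in $V=\sum c_ra_r$ are $O(e^{-\sqrt U})$. By Lindeberg's theorem the characteristic function converges to the Gaussian one, and it obeys the bound in (2.9) for $|\xi|\le\kappa e^{\sqrt U}$. Let $\zeta$ be an independent vector with a Schwartz density and a compactly supported characteristic function. Since $\eta^{-2}\le U^2$, Fourier inversion shows that the density of $V+\eta^2\zeta$ converges uniformly to the Gaussian density.

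This proves both formulas for the smoothed vector. Outside an event of probability $O(\eta^{10})$, smoothing moves $W$ by at most $\eta^{1/2}$. Uniform continuity and compact support of $G$ complete the proof. ∎

Jensen's formula shows that, for $F$ analytic on $D_j$ and $v\in I_j$,
$$\#\{\text{zeros of }F\text{ in }I_j\}\le C\log\frac{\sup_{D_j}|F|}{|F(v)|}.\tag{2.10}$$
So $X$ has at most $CY_j$ zeros in $I_j$, where $Y_j=1+\log(M_j/\max_{I_j}|X|)$. The event $\mathcal G=\{\max_r|c_r|>1/2\}$ has probability tending to one.

**Lemma 2.6.** *For every $q\ge1$, $\mathbf E[Y_j^q;\mathcal G]\le C_q$.*

*Proof.* By (2.8) it suffices to show that $\mathbf P(\max_{I_j}|X|\le e^{-k},\ \mathcal G)$ decays faster than every power of $k$, uniformly in $j,n$. Let $a$ be a large absolute constant.

If $k\le e^{a(j+1)}$, Lemma 2.4 with $d$ equally spaced nodes gives the bound $C_d(e^{-k}+e^{-j})^d\le C_d'k^{-d/a}$, for any $d$.

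Suppose $k>e^{a(j+1)}$. Outside an event of probability $C(j+1)e^{-\sqrt k}$, we have $|X|\le e^{\sqrt k/2}$ on the rectangle $\bigcup_{i\le j}D_i$. Slit this rectangle along $I_j$. By Harnack's inequality, the slit has harmonic measure at least $e^{-a(j+1)/2}\ge k^{-1/2}$ from every point of $|u|\le1/4$. The two-constants theorem gives $|X|\le e^{-\sqrt k/2}$ on that disc.

Cauchy's estimate on $|t|=1/5$ then bounds by $1/2$ all coefficients of $f$ with index at most $\sqrt k/4$, once $k$ is large. This either contradicts $\mathcal G$ or has probability at most $e^{-\kappa\sqrt k}$. ∎

The caps contain $O_P(1)$ roots. Indeed, $n^{-1/2}f_n(\pm(1+s/n))$ has a tight supremum on each fixed disc in $s$, and its value at $s=0$ is asymptotically standard normal. Jensen's formula therefore applies. The same conclusion holds for $f_n+h$ whenever $\|h\|_1=o(\sqrt n)$.

Call a real point *$\beta$-flat* if $|X|,|X'|\le\beta$ there. Call cell $j$ *$(\beta,K)$-bad* if $I_j^*$ contains a $\beta$-flat point and at least one of the following holds:

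- (a) $M_j>K$;
- (b) $|X''|<K^{-2}$ at some $\beta$-flat point of $I_j^*$;
- (c) two $\beta$-flat points of $I_j^*$ are more than $K^{-4}$ apart.

For $K=1$ this just says that $I_j^*$ contains a $\beta$-flat point.

**Lemma 2.7.** *For $0<\beta\le1$ and $1\le K\le\beta^{-1/23}$, cell $j$ is $(\beta,K)$-bad with probability at most $C(\beta/K+e^{-j})$.*

*If $j,j'$ are on one arm, $|j-j'|\le\ell$ and $\beta\ge e^{-\min(j,j')}$, then the probability that $I_j^*$ and $I_{j'}^*$ contain $\beta$-flat points at least $1/2$ apart is at most $C_\ell\beta^{24/23}$.*

*Proof.* First let $\beta\ge e^{-j}$. When $M_j\le B$, moving a flat point to a grid of mesh $\beta/B$ leaves it $2\beta$-flat and changes $X''$ by at most $\beta$. By Lemma 2.4, the probability of a flat point together with $B/2<M_j\le B$ is at most $C(B/\beta)\beta^2B^{-2}$. Summing over $B=2K,4K,\dots$ bounds (a) by $C\beta/K$.

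The case $K=1$ settles all bounded $K$. Applied at level $e^{-j}$, it also settles $\beta<e^{-j}$.

We may now assume $M_j\le K$ and use mesh $\beta/K$. Lemma 2.4 with a triple node bounds (b) by $C(K/\beta)\beta^2K^{-2}$. In case (c), two grid points $u,v$ are $2\beta$-flat and at least $K^{-4}/2$ apart. Thus $|X[u,u,v]|\le C\beta K^8$ and $|X[u,u,v,v]|\le C\beta K^{12}$. The probability is at most
$$C(K/\beta)^2\beta^4K^{20}\le C\beta/K.$$

For the last assertion, the same argument gives $C\beta/K+C_\ell(K/\beta)^2\beta^4$. Take $K=\beta^{-1/23}$. ∎

### Extrema close to the axis

From now on fix
$$\beta=\eta^{49/50},\qquad K=\eta^{-1/25}.$$
Then $\beta\le K^{-23}$ and $\beta/K=\eta^{51/50}$. A cell is *good* if $j>\sqrt\nu$ and it is not $(\beta,K)$-bad.

Suppose that a good cell $I_j$ contains a $\beta$-flat point $u$. Within distance $2K^{-4}$ of $u$, the function $X''$ differs from $X''(u)$ by at most $2K^{-3}$. It therefore keeps its sign and has modulus at least $K^{-2}/2$. This interval contains a unique critical point $p$, and $|p-u|\le2\beta K^2$, $|X(p)|\le2\beta$. We call $p$ the *fold* of the cell, and put
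$$\sigma_p=\operatorname{sgn}X''(p),\qquad w_p=-\sigma_pX(p),\qquad J_p=[p-K^{-4},p+K^{-4}].$$
Since (c) fails, a good cell has at most one fold, and adjacent good cells cannot have different folds. Distinct folds on an arm are thus at least $1/2$ apart.

At the ends of $J_p$ we have $\sigma_pX\ge K^{-10}/4-2\beta>\beta$. So $X$ has two zeros in $J_p$ if $w_p\ge0$, and none otherwise.

**Lemma 2.8.** *For fixed $a<b$, the number of folds with $a\eta\le w_p\le b\eta$ is $(b-a)\nu+o_P(\nu)$.*

*For each fixed $B$ there is a sequence $L\to\infty$ such that all but $o_P(\nu)$ of the folds with $|w_p|\le B\eta$ are* isolated: *they belong to core cells and are at distance at least $L$ from every other such fold on their arm.*

*Proof.* Apply Lemma 2.7 at flatness level $B\eta$. The folds with $|w_p|\le B\eta$ have expected number $O(\nu)$, and those outside the core have expected number $O(\eta\sqrt U+1)=o(\nu)$. For fixed $\ell$, the expected number of pairs within distance $\ell$ that involve a core cell is $O_\ell(U\eta^{24/23})=o(\nu)$. This proves the second assertion if $L$ grows slowly enough.

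For fixed $K_0$, the same lemma shows that the expected number with $|X''(p)|\notin[K_0^{-2},K_0]$ is at most $C_B\nu/K_0+O(1)$. By approximation, the first assertion therefore reduces to
$$\sum_{\text{core folds}}\Psi\big(X(p)/\eta,X''(p)\big)=\frac\nu\rho\iint\Psi(x,z)|z|\varpi(z)\,dx\,dz+o_P(\nu)\tag{2.11}$$
for continuous $\Psi\ge0$ with compact support in $\mathbb R\times(\mathbb R\setminus\{0\})$.

Take a continuous probability density $\phi$ supported on $[-1,1]$, and set
$$G(x,y,z)=\Psi(x,z)\phi(y)|z|,\qquad\Theta_j=\frac1\eta\int_{I_j}G(W(u))\,du.$$
Let $T=\min(\nu^{1/4},\eta^{-1/100})$ and $\Theta_j'=\Theta_j\mathbf 1_{M_j\le T}$. For core cells, Lemma 2.4 gives $\mathbf E(\Theta_j-\Theta_j')\le C\eta/T^2$.

We also have $\Theta_j'\le CT$. Indeed, when $M_j\le T$, the cell splits into $O(T)$ intervals on each of which either the integrand vanishes or $X'$ is monotone. The substitution $y=X'/\eta$ bounds the contribution of each by $\max\Psi$.

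By Lemma 2.5, the sum of $\Theta_j'$ over the core has mean $(\nu/\rho)\bar G+o(\nu)$. Pairs of cells on one arm within distance $T$ contribute $O(T^2\nu)=o(\nu^2)$ to its second moment. All other pairs contribute at most $(\nu/\rho)^2\bar G^2+o(\nu^2)$, again by Lemma 2.5. So the sum equals its mean up to $o_P(\nu)$. Bad cells contribute at most $CT(\nu\eta^{1/50}+1)=o(\nu)$ in expectation. Consequently
$$\sum_{\text{good core cells}}\Theta_j=\frac\nu\rho\,\bar G+o_P(\nu).$$

On good cells the integrand is supported in the intervals $J_p$. At points of $J_p$ with $|X'|\le\eta$, we have $X=X(p)+O(\eta^2K^2)$ and $X''=X''(p)+o(1)$. The same substitution gives
$$\frac1\eta\int_{J_p}G(W(u))\,du=\Psi\big(X(p)/\eta,X''(p)\big)+o(1).$$
Only the $O_P(\nu)$ folds with $|w_p|\le C\eta$ contribute. Only $o_P(\nu)$ of their intervals extend beyond the good core cells, and each of these contributes $O(1)$. This proves (2.11). ∎

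### The bound for every shift

Let $\|h\|^2\le\alpha$. Call a cell *regular* if it is good and $b_j<\beta$. Let $\mathcal E$ be the set of all other cells.

By (2.8), at most $C\alpha/\beta^2\le C\nu\eta^{1/25}$ cells have $b_j\ge\beta$. The number of bad cells with $j>\sqrt\nu$ is an integer with mean at most $C\nu\eta^{1/50}+o(1)$. By Markov's inequality, with probability tending to one,
$$\#\{j\in\mathcal E:j>\sqrt\nu\}\le\nu\eta^{1/100}\qquad\text{for all }h.\tag{2.12}$$
On this event, Lemma 2.6 gives
$$\sum_{j\in\mathcal E}Y_j\le\sum_{j\le\sqrt\nu}Y_j+\nu\eta^{1/200}+\sum_jY_j\mathbf 1_{Y_j>\eta^{-1/200}}=o_P(\nu).\tag{2.13}$$

Let $\Omega$ be the union of the regular cells and the intervals $J_p$ of their folds. It has $o_P(\nu)$ components, and $f_n$ has $o_P(\nu)$ roots outside it.

First consider $\Omega\setminus\bigcup J_p$. Neither $X$ nor $X+H$ vanishes where $|X|\ge\beta$. On each component of $\{|X|<\beta\}$ we have $|X'|>\beta>|H'|$, so both functions have at most one zero. Both have exactly one unless the component reaches $\partial\Omega$.

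Next let $p$ be the fold of a regular cell $j$. On $J_p$ the function $\sigma_p(X+H)$ has positive second derivative and is positive at the ends. Its minimum is
$$-w_p+\sigma_pH(p)+\vartheta,\qquad|\vartheta|\le K^{-4}b_j.\tag{2.14}$$
So it has zero or two zeros. Say that $h$ *closes* $p$ if the count falls from two to zero, and *opens* $p$ in the reverse case. In either case
$$|w_p|\le|H(p)|+K^{-4}b_j\le2b_j.\tag{2.15}$$
Writing $N^*(h)\ge0$ for the number of real roots of $f_n+h$ outside $\Omega$, we have shown that
$$N(f_n+h)-N(f_n)=2\,\#\text{opened}-2\,\#\text{closed}+N^*(h)+o_P(\nu).\tag{2.16}$$

Fix a large $B$. By (2.8) and (2.15), at most $C\nu/B^2$ closed folds have $|w_p|>B\eta$. Discard these and the $o_P(\nu)$ remaining ones that are not isolated. Call what is left $\mathcal P$.

By (2.6) and (2.7), the Gram matrix of the vectors $\gamma(p)$, $p\in\mathcal P$, has diagonal entries at most one. Its off-diagonal absolute row sums are $O(e^{-L}+Ue^{-\sqrt U})=o(1)$. Hence $\sum_{\mathcal P}H(p)^2\le(1+o(1))\alpha$. By (2.8) and (2.15), the same bound holds for $\sum_{\mathcal P}w_p^2$. Lemma 2.8 now gives
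$$|\mathcal P|\le\sum_{p\in\mathcal P}\frac{w_p^2}{\eta^2}+\sum_{0\le w_p\le\eta}\Big(1-\frac{w_p^2}{\eta^2}\Big)\le\frac\nu3+\frac{2\nu}3+o_P(\nu).$$
The same argument applies to opened folds, for which $w_p<0$. Letting $B\to\infty$, we obtain
$$\#\text{closed}\le\nu+o_P(\nu),\qquad\#\text{opened}\le\nu+o_P(\nu).\tag{2.17}$$
Together with (2.16), this proves $R_n(\alpha)\le2\nu+o_P(\nu)$.

### A shift attaining the bound

Fix $0<\varepsilon<1/10$ and a large constant $B$. Let $\mathcal P$ now be the set of isolated folds with $0\le w_p\le(1-3\varepsilon)\eta$. For $\lambda\in[1,1+\varepsilon]$, put
$$h=\lambda\sum_{p\in\mathcal P}\sigma_p(w_p+\varepsilon\eta)\,\gamma(p).\tag{2.18}$$
The Gram matrix bound and Lemma 2.8 give
$$\|h\|^2\le\big((1+\varepsilon)^2(1-2\varepsilon)^3+o_P(1)\big)\alpha.$$
So $h$ is admissible with probability tending to one.

By (2.6) and (2.7), $b_j\le C_0\eta$ for all cells, with $C_0$ independent of $B$. Choose $B>2C_0+1$. All good cells are regular, and by (2.15) the folds with $|w_p|>B\eta$ are unaffected.

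For $p\in\mathcal P$ we have $\sigma_pH(p)=\lambda(w_p+\varepsilon\eta)+o(\eta)$, so $p$ is closed by (2.14). At every other fold with $|w_p|\le B\eta$, isolation gives $b_j=o(\eta)$. Such a fold can be opened only if $-\varepsilon\eta\le w_p<0$. Therefore
$$\#\text{closed}-\#\text{opened}\ge(1-4\varepsilon)\nu-o_P(\nu).$$

We choose $\lambda$ to control $N^*(h)$. The set $\mathcal E$ does not depend on $\lambda$. For real $x\ne0$ and $y$, the average of $\log(|x|/|x+\lambda y|)$ over $\lambda\in[1,1+\varepsilon]$ is at most $C_\varepsilon$. Apply (2.10) to $X+H$ at a point where $|X|$ is maximal on $I_j$. The average number of zeros in that cell is then at most $C_\varepsilon Y_j$.

By (2.13), some $\lambda$ gives $o_P(\nu)$ zeros in all the cells of $\mathcal E$ together. The caps contribute $O_P(1)$, because $\|h\|_1=o(\sqrt n)$ by (2.7). Thus (2.16) gives $R_n(\alpha)\ge2(1-4\varepsilon)\nu-o_P(\nu)$. Since $\varepsilon$ is arbitrary, Proposition 2.2 follows. ∎

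To create roots, take instead the isolated folds with $-(1-3\varepsilon)\eta\le w_p<0$, and replace $w_p+\varepsilon\eta$ by $w_p-\varepsilon\eta$ in (2.18). These folds are opened, and at most $\varepsilon\nu+o_P(\nu)$ are closed. As $N^*(h)\ge0$, we obtain, still under finite variance alone,
$$S_n(\alpha)\ge2\nu-o_P(\nu).\tag{2.19}$$

### The cost of many roots in few cells

An upper bound for $S_n$ must exclude shifts that pack many new roots into a few cells. The next lemma shows that such roots cost one unit of squared norm each.

**Lemma 2.9.** *Let $c_0$ be sub-Gaussian. For each $0<\varepsilon<1/6$ there is $\kappa>0$ with the following property. Let $E\subset\mathbb R$ be a fixed union of the caps and $s$ cells, and let $(s+1)/\kappa\le k<n$. With probability at least $1-e^{-\kappa k}$, every nonzero $g$ of degree less than $n$ with at least $k$ roots in $E$ satisfies*
$$\|f_n-g\|\ge(1-6\varepsilon)\sqrt k.$$

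*Proof.* For a multiset $Z\subset E$ of size $k$, put $Q_Z(t)=\prod_{x\in Z}(t-x)$. Let $P_Z$ be the orthogonal projection in $\mathbb R^n$ whose kernel consists of the multiples of $Q_Z$. Its rank is $\min(k,n)$. If $Q_Z$ divides $g$, then $\|f_n-g\|\ge\|P_Zf_n\|$.

*A net for the projections.* We claim that for every $k$ this family contains an $\varepsilon$-net, in operator norm, of size at most
$$\exp\big(C_\varepsilon(s'+\sqrt{s'k})\big),\qquad s'=s+\log2k.\tag{2.20}$$
We may assume $k<n$. For two subspaces of equal dimension, the distance between their projections is the largest distance from a unit vector of one to the other. Let $\varepsilon'$ be a small constant multiple of $\varepsilon$.

If $g=(t\mp1)q$ has degree less than $n$, then $\|q\|\le n\|g\|$. Moving a point $x$ of $Z$ to $\pm1$ therefore changes $P_Z$ by at most $n|x\mp1|$. Do this to all points within $\varepsilon'/(nk)$ of $\pm1$. The total change is at most $\varepsilon'$.

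In the variable $a=(1-x)/(1+x)$, cells have the form $\pm[e^{2l-2},e^{2l}]$. The remaining points lie in a fixed collection of $O_\varepsilon(s')$ intervals of this form. Let $a_*$ be the endpoint of larger modulus of each, and order the intervals by decreasing $|a_*|$. For each point put $\xi=1-a/a_*\in[0,1-e^{-2}]$. Record:

- the multiplicities at $\pm1$ and the number $k_l$ of points in each interval;
- for each interval, the power sums $\sum\xi^r$ with $r\le r_l=\lceil C\log((k_l+2)/\varepsilon')\rceil$, to accuracy $\varepsilon'/r_l$;
- for each interval, the sum of $\log(1-\xi)$ over it and all preceding intervals, to accuracy $\varepsilon'$.

Given $k_l$ and the preceding records, an interval has at most $\exp(C_\varepsilon\log^2(k_l+2))\le\exp(C_\varepsilon'(1+\sqrt{k_l}))$ possible records. Cauchy–Schwarz, together with the binomial count of the vectors $(k_l)$, bounds the number of complete records by (2.20).

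Suppose that $Z,Z'$ have the same record. For $|t|=1$, $t\ne\pm1$, the number $\omega=(1-t)/(1+t)$ is purely imaginary. Put $\zeta_l=a_*/(a_*-\omega)$, so that $|\zeta_l|\le1$ and $\omega-a=(\omega-a_*)(1-\xi\zeta_l)$. For a real constant $\lambda\neq0$,
$$\lambda\,\frac{Q_Z(t)}{Q_{Z'}(t)}=\exp\sum_l\Phi_l(\zeta_l),\qquad\Phi_l(\zeta)=\sum\log(1-\xi\zeta)-\sum\log(1-\xi'\zeta),$$
where the last two sums run over interval $l$. The recorded power sums make $\Phi_l$ Lipschitz on the unit disc with constant $2\varepsilon'$. Hence
$$|\Phi_l(\zeta_l)|\le2\varepsilon'|a_*/\omega|,\qquad|\Phi_l(\zeta_l)-\Phi_l(1)|\le2\varepsilon'|\omega/a_*|.$$
Use the first bound when $|a_*|\le|\omega|$ and the second otherwise. Both sum geometrically. The sum of $\Phi_l(1)$ over $|a_*|>|\omega|$ has modulus at most $\varepsilon'$, by the third record.

Thus $|\lambda Q_Z/Q_{Z'}-1|\le C\varepsilon'$ on the unit circle. By Parseval's identity, $\|\lambda Q_Zq-Q_{Z'}q\|\le C\varepsilon'\|Q_{Z'}q\|$ for every polynomial $q$. So $\|P_Z-P_{Z'}\|\le C\varepsilon'$. Choosing one original multiset for each record proves the claim.

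*Concentration.* By [10, Theorem 2.1], an orthogonal projection $P$ of rank $d$ satisfies
$$\mathbf P\big(\big|\|Pf_n\|-\sqrt d\,\big|>y\big)\le2e^{-\kappa_0y^2},$$
where $\kappa_0>0$ depends only on the sub-Gaussian norm of $c_0$. Take a union bound over the nets for all sizes $2^ik$, $i\ge0$. If $\kappa$ is small enough, then with probability at least $1-e^{-\kappa k}$ all their elements satisfy $\|P_Zf_n\|\le2\sqrt{2^ik}$. On the same event, those with $i=0$ satisfy $\|P_Zf_n\|\ge(1-\varepsilon)\sqrt k$.

Put $F_k=\sup_{|Z|=k}\|P_Zf_n\|$. For the multiset union $Z\cup Z'$ we have $P_Z-P_{Z'}=(P_Z-P_{Z'})P_{Z\cup Z'}$. Approximation by the net therefore costs at most $\varepsilon F_{2k}$. It follows that
$$F_{2^ik}\le2\sqrt{2^ik}+\varepsilon F_{2^{i+1}k}.$$
Since every $F_k$ is at most $\|f_n\|$, iteration gives $F_{2k}\le5\sqrt k$. Hence $\|P_Zf_n\|\ge(1-\varepsilon)\sqrt k-5\varepsilon\sqrt k$ for every $Z$ of size $k$. ∎

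*Proof of Proposition 2.3.* (i) By (2.12), the roots counted by $N^*(h)$ lie in the caps, the cells with $j\le\sqrt\nu$, and at most $x=\nu\eta^{1/100}$ further cells. There are at most $(4eU/x)^x=e^{o(\nu)}$ such unions, each with $o(\nu)$ cells.

Fix $\delta>0$. Apply Lemma 2.9 to all these unions, with $k=\lceil\delta\nu\rceil$ and $\varepsilon=1/12$. With probability tending to one, $N^*(h)\ge k$ would force $\|h\|^2\ge k/4>\nu\eta^2/3=\alpha$. So $N^*(h)=o_P(\nu)$. Now (2.16), (2.17) and (2.19) give $S_n(\alpha)=2\nu+o_P(\nu)$.

(ii) Fix $0<\delta<1$. Lemma 2.9 with $E=\mathbb R$ and $s=4U$ shows that, with probability tending to one, no admissible shift produces $\lceil(1+\delta)\alpha\rceil$ real roots. If this number is at least $n$, there is nothing to prove.

Conversely, fix any real multiset $Z$ of size $k=\lfloor(1-\delta)\alpha\rfloor$, and take $h=-P_Zf_n$. Then $\|h\|^2/k\to1$ and $\|f_n\|^2/n\to1$ in probability. So, with probability tending to one, $h$ is admissible and $f_n+h$ is a nonzero multiple of $Q_Z$. Finally, $N(f_n)=O_P(\log n)=o_P(\alpha)$ by Lemma 2.6 and the bound for the caps. ∎

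Several ingredients above have close predecessors. Separating cells where a function and its derivative are both small from cells where a perturbation is large is the stability method of Nazarov and Sodin [11] for nodal domains. Grid and small-ball arguments for small values and near-double roots of random polynomials appear in Konyagin and Schlag [12], Do, Nguyen and Vu [13], and Michelen and Yakir [14]. The smoothing in Lemma 2.5 follows Stone [15], and (2.4) is a polynomial analogue of the Fejér–Riesz inequality. We know of no earlier determination of the extremal quantities in Propositions 2.1–2.3.

## 3 Examples, Discussion and Perspectives

It is instructive to compare the optimal shifts with the constant mean $h=\sqrt{\alpha/n}\sum_{r<n}t^r$ of [6]. Take Gaussian coefficients and $\alpha\le n$. On $[-1,0]$ we have $|h|\le1$, and on $[0,1)$,
$$m(t)^2=\frac\alpha n\,\frac{(1+t)(1-t^n)}{(1-t)(1+t^n)}\le\frac{2\alpha}{n(1-t)}.$$
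Also $p_n(t)\le\min\{Cn,1/(\pi(1-t^2))\}$ on $(-1,1)$. Formula (1.2) and inversion symmetry give
$$E_n-\mathbf EN(f_n+h)\le2\int_{-1}^1p_n\min(1,m^2/2)\,dt\le\frac1\pi\log(1+\alpha)+C.$$

A constant mean therefore needs $\alpha$ of order at least $n$ to remove half of the expected roots. By Proposition 2.1, the shift (2.5) does so with $\alpha\sim\frac{4\log2}\pi\log n$, and no deterministic shift does so with a smaller constant. It spreads its effect evenly over all distances from both accumulation points, whereas a constant mean concentrates it near $t=1$.

For fixed $\alpha>0$, the regime of [6], the largest expected loss under a deterministic shift tends to $\alpha/2$. A shift of the same norm chosen after seeing the coefficients removes a number of roots of order $(\log n)^{2/3}$. For $\alpha=1$ this number is asymptotically $\frac4\pi3^{1/3}(\log n)^{2/3}$, for Gaussian and for $\pm1$ coefficients alike.

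Several questions are not settled here. At $\alpha\asymp(\log n)^{-2}$ one expects a limit law described by a Poisson process of folds. At $\alpha\asymp\log n$ the folds interact, and our propositions do not give the crossover between the two laws for $S_n$. The sub-Gaussian hypothesis enters only through the concentration of projections, and we do not know whether Proposition 2.3 holds under finite variance. Finally, it would be interesting to know whether the limit $\alpha/2$ for deterministic shifts is universal.
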